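# A short convergence proof for the inexact projected gradient method in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Graña Drummond proved that their inexact projected gradient method converges to a weakly efficient point when the objective function is continuously differentiable and convex with respect to the ordering cone, its image satisfies a completeness condition, and the search directions are scalarization compatible. We give a short, self-contained proof of this theorem. A nonincreasing energy shows that the iterates converge, the line search then forces the directions to vanish, and a limit in the projection inequality gives optimality. We need neither a stationarity theorem, nor continuity of the optimal value of the direction subproblem, nor summability estimates. Under the same hypotheses, the proof also covers nonpointed cones and shows that the limit minimizes a weighted sum of the objectives.

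**Keywords:** Armijo rule; Projected gradient method; Vector optimization; Weak efficiency

## 1 Introduction

Consider a closed convex cone $K \subsetneq \mathbb{R}^m$ with nonempty interior, not necessarily pointed. We write $u \preceq v$ when $v-u \in K$, and $u \prec v$ when $v-u \in \operatorname{int}(K)$. Given a nonempty closed convex set $C \subseteq \mathbb{R}^n$ and a continuously differentiable map $F\colon \mathbb{R}^n \to \mathbb{R}^m$, we study the problem

$$\min \; F(x) \quad \text{s.t.} \quad x \in C. \tag{1}$$

We look for *weakly efficient* solutions, that is, points $x^* \in C$ such that $F(z) \prec F(x^*)$ holds for no $z \in C$. The choice $K = \mathbb{R}^m_+$ gives multiobjective optimization.

Steepest descent was extended to several objectives by Fliege and Svaiter [6] and to general cones by Graña Drummond and Svaiter [10]. The projected gradient method for (1) is due to Graña Drummond and Iusem [9], and its full convergence with an Armijo rule was studied in [7]. Fukuda and Graña Drummond [8] then allowed relative errors in the directions. Their main result [8, Theorem 5.6] states that the iterates converge to a weakly efficient solution if $K$ is pointed, $F$ is $K$-convex, $F(C)$ satisfies a completeness condition and the directions are scalarization compatible.

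The proof in [8] has two parts. The first shows that accumulation points are stationary. It compares inexact and exact directions, uses the continuity of the optimal value of the direction subproblem, and treats two cases for the steplengths along nested subsequences. The second establishes quasi-Fejér convergence [4], by means of summability estimates and an expansion of the weights in a basis. The later treatments known to us keep this scheme. The quasiconvex extension in [1] quotes the stationarity and summability results of [8], and [2] adapts the scheme to variable orders. The recent work [5] concerns a different inexact method, for the componentwise order and Lipschitz gradients.

In this work we prove the theorem of [8] in the opposite order. We first obtain convergence of the iterates from a single nonincreasing quantity. Once this is known, one inequality for rejected steplengths shows that the directions tend to zero, and optimality can be read from the projection that defines them. The exact direction never appears, and the first part of the original proof is no longer needed. Pointedness is not used either, so we also obtain [8, Theorem 6.1] without the additional conditions imposed there on the weights and directions.

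Several ingredients are known. The projection inequality and the resulting distance estimate are those of [8, Lemma 5.3]. Bounding the error in that estimate by the decrease of the objective is familiar from the scalar case [3, 12], and absorbing such errors into a monotone quantity is the idea behind quasi-Fejér convergence. Controlling a rejected step by the variation of the gradient is also a standard scalar technique; see [3, 14]. Limits of weights are used to certify weak efficiency in, for instance, [11]. What we add is their arrangement, together with a vector that dominates all the weights (Lemma 2.1), and the observation that the relative error condition is needed only through its sign.

The paper is organized as follows. Section 2 collects elementary facts about the order. Section 3 recalls the method and estimates rejected steplengths. Section 4 contains the convergence theorem, and Section 5 comments on the hypotheses.

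## 2 Preliminaries

We use the Euclidean inner product and norm, and the induced norm for matrices. The Jacobian of $F$ is $JF$, and $P_D$ is the orthogonal projection onto a nonempty closed convex set $D$. The dual cone of $K$ is

$$K^* \doteq \{w \in \mathbb{R}^m : \langle w,y\rangle \ge 0 \text{ for all } y \in K\}.$$

Fix a compact set $G \subset K^* \setminus \{0\}$ whose convex hull generates $K^*$, and put

$$W \doteq \operatorname{conv}(G), \qquad M \doteq \max_{w \in G}\|w\|, \qquad \varphi(y) \doteq \max_{w \in G}\langle w,y\rangle .$$

The set $W$ is compact and $\varphi$ is continuous. The order is described by

$$y \preceq 0 \iff \varphi(y) \le 0, \qquad\quad y \prec 0 \iff \varphi(y) < 0. \tag{2}$$

Indeed, the first equivalence is the identity $K^{**} = K$ [13, Theorem 14.1]. If $\varphi(y)<0$, then $\varphi<0$ near $y$, so $y \prec 0$. If $y \prec 0$ and $w \in G$, then $y+\varepsilon w \preceq 0$ for some $\varepsilon>0$, so $\langle w,y\rangle \le -\varepsilon\|w\|^2<0$. Hence $\varphi(y)<0$.

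Until the end of Section 4 we assume that $F$ is *$K$-convex* on $C$:

$$F\big(x+\lambda(z-x)\big) - F(x) \preceq \lambda\big(F(z)-F(x)\big) \quad \text{for all } x,z \in C,\ \lambda \in [0,1].$$

Dividing by $\lambda$ and letting $\lambda \downarrow 0$, we get

$$JF(x)(z-x) \preceq F(z)-F(x) \quad \text{for all } x,z \in C. \tag{3}$$

The weights used by the method change at every iteration. The next lemma bounds all of them by one vector.

**Lemma 2.1.** *There exists $p \in K^*$ such that $\langle w,y\rangle \le \langle p,y\rangle$ for all $w \in W$ and $y \in K$.*

*Proof.* Every nonempty convex subset of $\mathbb{R}^m$ has a relative interior point [13, Theorem 6.2]. Let $\bar w$ be such a point of $W$. Since $W$ is bounded, there is $\varepsilon>0$ such that $\bar w+\varepsilon(\bar w-w) \in W \subset K^*$ for all $w \in W$. Thus $\varepsilon\langle w,y\rangle \le (1+\varepsilon)\langle \bar w,y\rangle$ for all $y \in K$, and $p \doteq (1+1/\varepsilon)\bar w$ works. □

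For $K=\mathbb{R}^m_+$ with $G$ the canonical basis, one can simply take $p=(1,\dots,1)$.

## 3 The inexact method

Fix $\beta>0$, $\tau>1$, $\delta \in (0,1)$ and $\sigma \in [0,1)$. For $x \in C$, let

$$h_x(v) \doteq \beta\varphi\big(JF(x)v\big)+\frac{\|v\|^2}{2}, \qquad \theta(x) \doteq \min_{v \in C-x} h_x(v).$$

The following notions and algorithm are those of [8].

**Definition 3.1.** *Let $x \in C$. A direction $v \in C-x$ is* $\sigma$-approximate *at $x$ if $h_x(v) \le (1-\sigma)\theta(x)$. It is* scalarization compatible *at $x$ if $v = P_{C-x}(-\beta JF(x)^\top w)$ for some $w \in W$.*

**Algorithm 3.2.** Take $x^0 \in C$ and, for $k=0,1,2,\dots$, do the following.

1. Find a direction $v^k$ that is $\sigma$-approximate at $x^k$.
2. Stop if $h_{x^k}(v^k)=0$.
3. Let $t_k$ be the first $t$ in the list $1,\tau^{-1},\tau^{-2},\dots$ for which
$$F(x^k+tv^k) \preceq F(x^k)+\delta t\,JF(x^k)v^k. \tag{4}$$
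4. Put $x^{k+1} \doteq x^k+t_kv^k$.

By convexity of $C$, all trial points $x^k+tv^k$, and hence all iterates, are feasible. Since $\theta(x^k) \le h_{x^k}(0)=0$, we have $h_{x^k}(v^k) \le 0$, that is,

$$\beta\langle w, JF(x^k)v^k\rangle \le -\frac{\|v^k\|^2}{2} \quad \text{for all } w \in G. \tag{5}$$

If the method does not stop at iteration $k$, then $v^k \ne 0$. In that case (5) and (2) give $JF(x^k)v^k \prec 0$, and (4) yields

$$F(x^{k+1}) \prec F(x^k). \tag{6}$$

We now show that a steplength can be rejected only if the Jacobian varies by an amount comparable to the direction.

**Lemma 3.3.** *Let $c \doteq 2\beta M/(1-\delta)$. If (4) fails for some $t \in (0,1]$, then*

$$\|v^k\| < c\,\|JF(x^k+tv^k)-JF(x^k)\|.$$

*Proof.* Write $x=x^k$ and $v=v^k$. By (2), there exists $w \in G$ with

$$\delta t\langle w,JF(x)v\rangle < \langle w,F(x+tv)-F(x)\rangle \le t\langle w,JF(x+tv)v\rangle, \tag{7}$$

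where the second inequality is (3) with base point $x+tv$. Divide by $t$, subtract $\langle w,JF(x)v\rangle$ and use (5) to obtain

$$\frac{1-\delta}{2\beta}\|v\|^2 \le -(1-\delta)\langle w,JF(x)v\rangle < M\,\|JF(x+tv)-JF(x)\|\,\|v\|.$$

The strict inequality forces $v \neq 0$, and we divide by $\|v\|$. □

In particular, since $JF$ is continuous, (4) holds for all small $t>0$. So step 3 is well defined.

## 4 Convergence analysis

The following inequality will be used twice, first for the convergence of the iterates and then for the optimality of their limit.

**Lemma 4.1.** *Let $x \in C$, $w \in W$ and $v=P_{C-x}(-\beta JF(x)^\top w)$. Then, for all $z \in C$,*

$$\langle v,x+v-z\rangle \le \beta\langle w,JF(x)(z-x-v)\rangle \le \beta\langle w,F(z)-F(x)-JF(x)v\rangle. \tag{8}$$

*Proof.* The first inequality is the characterization $\langle -\beta JF(x)^\top w-v,\,u-v\rangle \le 0$ of the projection, taken at $u=z-x \in C-x$. The second follows from (3), because $w \in K^*$. □

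The two remaining hypotheses are Assumptions 5.4 and 5.5 of [8].

**Assumption 4.2.** *Whenever $\{z^k\} \subset F(C)$ satisfies $z^{k+1} \prec z^k$ for all $k$, some $\hat x \in C$ satisfies $F(\hat x) \preceq z^k$ for all $k$.*

**Assumption 4.3.** *For each $k$ there is $w^k \in W$ with $v^k=P_{C-x^k}(-\beta JF(x^k)^\top w^k)$.*

**Theorem 4.4.** *Let $F$ be $K$-convex on $C$, and let Assumptions 4.2 and 4.3 hold. Then every infinite sequence $\{x^k\}$ generated by Algorithm 3.2 converges to a weakly efficient solution $x^*$ of (1). Moreover, $x^*$ minimizes $\langle w^*,F(\cdot)\rangle$ over $C$ for every accumulation point $w^*$ of $\{w^k\}$.*

*Proof.* **The iterates converge.** By (6) and Assumption 4.2, the set

$$T \doteq \{z \in C : F(z) \preceq F(x^k) \text{ for all } k\}$$

is nonempty. Take $p$ from Lemma 2.1. For any $z \in T$,

$$\begin{aligned}
\|x^{k+1}-z\|^2-\|x^k-z\|^2
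&\le 2t_k\langle v^k,x^k+v^k-z\rangle && \text{since } t_k^2 \le 2t_k,\\
&\le -2\beta t_k\langle w^k,JF(x^k)v^k\rangle && \text{by (8) and } z \in T,\\
&\le \tfrac{2\beta}{\delta}\langle w^k,F(x^k)-F(x^{k+1})\rangle && \text{by (4)},\\
&\le \tfrac{2\beta}{\delta}\langle p,F(x^k)-F(x^{k+1})\rangle && \text{by (6) and Lemma 2.1}.
\end{aligned}$$

In other words, the energy

$$E_k(z) \doteq \|x^k-z\|^2+\frac{2\beta}{\delta}\langle p,F(x^k)-F(z)\rangle$$

is nonincreasing in $k$. Also $\|x^k-z\|^2 \le E_k(z)$, because $p \in K^*$ and $z \in T$.

Hence $\{x^k\}$ is bounded, and it has an accumulation point $x^* \in C$. Since $F(x^j) \preceq F(x^k)$ for $j \ge k$ and $K$ is closed, $x^* \in T$. The nonincreasing sequence $\{E_k(x^*)\}$ tends to zero along a subsequence, so it tends to zero. Therefore $x^k \to x^*$.

**The directions vanish.** Let $y^k \doteq x^k+\tau(x^{k+1}-x^k)$, so that $y^k \to x^*$. If $t_k=1$, then $v^k=x^{k+1}-x^k$. If $t_k<1$, then the steplength $\tau t_k \le 1$, whose trial point is $y^k$, was rejected, and Lemma 3.3 applies. In either case,

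$$\|v^k\| \le \|x^{k+1}-x^k\|+c\,\|JF(y^k)-JF(x^k)\|.$$

By continuity of $JF$, it follows that $v^k \to 0$.

**The limit is optimal.** Let $w^* \in W$ be any accumulation point of $\{w^k\}$; one exists because $W$ is compact. Write (8) for $(x^k,v^k,w^k)$ and let $k \to \infty$ along a subsequence with $w^k \to w^*$. This gives

$$0 \le \langle w^*,F(z)-F(x^*)\rangle \quad \text{for all } z \in C.$$

So $x^*$ minimizes $\langle w^*,F(\cdot)\rangle$ over $C$. Since $w^* \in \operatorname{conv}(G)$, we also get $\varphi(F(z)-F(x^*)) \ge 0$ for all $z \in C$. By (2), $x^*$ is weakly efficient. □

As in [8], the theorem concerns infinite sequences, but finite termination is covered by the same inequality. If the method stops at iteration $k$, then $h_{x^k}(v^k)=0$, and so $h_{x^k}(v^k/2)=-\|v^k\|^2/8$. Since $v^k/2 \in C-x^k$,

$$0=h_{x^k}(v^k) \le (1-\sigma)\theta(x^k) \le -(1-\sigma)\|v^k\|^2/8.$$

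Thus $v^k=0$. Under Assumption 4.3, (8) then shows that $x^k$ minimizes $\langle w^k,F(\cdot)\rangle$ over $C$, so $x^k$ is weakly efficient.

## 5 Final remarks

In the proof of Theorem 4.4, steps 1 and 2 of the algorithm enter only through (5) and $v^k \ne 0$. The theorem therefore remains true if one accepts any scalarization compatible direction with $h_{x^k}(v^k) \le 0$ and stops when $v^k=0$. This test involves neither $\sigma$ nor the optimal value $\theta(x^k)$.

Assumption 4.2 serves only to guarantee that $T \neq \emptyset$. Conversely, every accumulation point of $\{x^k\}$ lies in $T$. So, under the other hypotheses of the theorem, either $T \ne \emptyset$ and the iterates converge to a weakly efficient solution, or $T=\emptyset$ and $\|x^k\| \to \infty$.

Finally, the argument also recovers the quasiconvex result of [1, Theorem 4.1]. Keep Assumption 4.3 and $T \neq \emptyset$, but replace $K$-convexity by convexity of the sets $\{x \in C : F(x) \preceq y\}$, $y \in \mathbb{R}^m$. For $z \in T$, we have $F(x^k+\lambda(z-x^k)) \preceq F(x^k)$ for all $\lambda \in [0,1]$, so $JF(x^k)(z-x^k) \preceq 0$. The first inequality in (8) then suffices to make the energy nonincreasing. By the mean value theorem, (7) and Lemma 3.3 hold with $JF(x+sv)$ in place of $JF(x+tv)$ for some $s \in (0,t)$, and this again gives $v^k \to 0$. Passing to the limit in the first inequality of (8), we obtain $\langle w^*,JF(x^*)(z-x^*)\rangle \ge 0$ for all $z \in C$. Hence the iterates converge to a stationary point, that is, a point $x^*$ such that $JF(x^*)(z-x^*) \prec 0$ holds for no $z \in C$.
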